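# On the largest admissible truncation level in graph-based Bayesian semi-supervised learning and the condensation of graph Laplacian eigenspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based Bayesian learning uses Gaussian priors built from the first $k$ Laplacian eigenvectors of an $\varepsilon$-graph on $n$ points of an $m$-dimensional manifold. The theory of these truncated priors stops at $k\ll\varepsilon^{-m}$, where the spectrum flattens. We prove a Weyl law for the flat part of the spectrum and find a sharp transition at an explicit, much larger index $k_*\asymp (n/(\varepsilon\log n))^{m/(m+1)}$. Up to $(1-\delta)k_*$, the span of the eigenvectors is spread evenly over the data. At $(1+\delta)k_*$, it nearly contains indicator functions of single vertices. For uniform consistency of the posterior, truncating after $k_*$ is therefore no better than not truncating. We also show that consistency in the uniform norm, in $L^2$ and in measure can fail at three different truncation levels.

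## 1 Introduction

This paper asks how many eigenvectors of a graph Laplacian can be kept in a prior for semi-supervised learning. García Trillos, Kaplan, Samakhoana and Sanz-Alonso (2020), henceforth GKSS, proved that graph posteriors converge to a continuum posterior if the prior keeps $k_n$ modes with
$$1\ll k_n\ll\varepsilon_n^{-m}.\tag{1}$$
They chose this range because their spectral error bounds are informative only there. Their numerical study raises two questions about what lies beyond it. One concerns the flattening of the spectrum (their Section 5.1.1). The other concerns the regularity of prior draws, which high modes might destroy (their Section 5.1.2).

We answer both. The flattening follows a power law that reflects the jump of the kernel at distance $\varepsilon_n$, and it causes no localization. Localization begins later, when the eigenvalues reach the smallest degree in the graph. From that index on, the prior places spikes on low-degree vertices, and no choice of likelihood removes them.

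### 1.1 Problem Description

Let $\psi_1^n,\dots,\psi_n^n$ be the graph eigenvectors, normalized to have mean square one. The central quantity is
$$e_k(x):=\sum_{i\le k}\psi_i^n(x)^2 .$$
Its average over the vertices is $k$, and it never exceeds $n$. It equals $n$ exactly when the indicator of $x$ lies in the span of the first $k$ eigenvectors.

If the prior has regularity parameter $s$, every mode in the flat part of the spectrum has prior variance of order $\varepsilon_n^s$. These modes add a variance of about $\varepsilon_n^se_k(x)$ at $x$. Consistency in $L^2$ thus depends on the mean of $e_k$, uniform consistency on its maximum, and consistency in measure on its typical value. The last two require information about eigenvectors far outside the range (1).

### 1.2 Literature

#### 1.2.1 Continuum Limits of Graph Posteriors

García Trillos and Sanz-Alonso (2018) proved consistency of untruncated posteriors when $s>2m$ and $n\varepsilon_n^s\to0$. A related upper bound on $\varepsilon_n$ appears in Dunlop et al. (2020). GKSS removed it by truncating as in (1). Sanz-Alonso and Yang (2022a,b) obtained convergence and contraction rates, also using only eigenpairs in the range (1).

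#### 1.2.2 Spectra of Graph Laplacians

Convergence and regularity of low eigenvectors are studied by Burago et al. (2014), García Trillos et al. (2020), Calder et al. (2022), and Armstrong and Venkatraman (2023). Heat kernel and Weyl-type bounds appear in Green et al. (2021) and Rosa and Rousseau (2024). The eigenvector estimates in these works concern eigenvalues below a small multiple of $\varepsilon_n^{-2}$. Results on limiting spectral distributions or on finitely many eigenvalues (Bordenave, 2008; Adhikari et al., 2022) do not resolve the indices $\varepsilon_n^{-m}\ll k\ll n$.

Our counting argument follows the classical perturbation method for integral operators; see Widom (1963) and Birman and Solomyak (1977).

#### 1.2.3 Degrees and Localization

The closest earlier work is von Luxburg et al. (2008). For a fixed continuous kernel, they showed that unnormalized spectral clustering breaks down once the eigenvalues enter the range of the limiting degree function. The idea that the minimum degree is the barrier is theirs. In our setting the limiting degree function is constant, and the barrier is created by extreme sampling fluctuations.

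Nyberg et al. (2015) studied eigenvectors supported on vertices with identical neighborhoods, and drew an analogy with Bose–Einstein condensation. Our Lemma 5 is a quantitative version of that mechanism for nearly identical neighborhoods. Schaefer and Drossel (2026) study localization numerically. We know of no earlier result that locates the transition.

### 1.3 Paper Organization and Main Contributions

Section 2 gives the setting, Section 3 the results, and Section 4 an example. The proofs are in the appendices.

Theorem 1 gives the Weyl law for the flat part of the spectrum and the transition at $k_*$, both with exact constants. Theorem 2 gives necessary and sufficient conditions on the truncation level for three kinds of posterior consistency. It allows pointwise labels and every $s>m$.

## 2 Setting

Let $\mathcal M$ be a smooth, compact, connected submanifold of a Euclidean space, without boundary and of dimension $m\ge2$. We scale it so that its volume measure $\gamma$ has mass one. The cloud $\mathcal M_n=\{x_1,\dots,x_n\}$ is an i.i.d. sample from $\gamma$, with empirical measure $\gamma_n$.

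We write $\|\cdot\|_r$ for the $L^r(\gamma_n)$ norm, and set $\|v\|_0:=\int\min(1,|v|)\,d\gamma_n$. Balls $B(x,\rho)$ are Euclidean, and $\alpha_m$ is the volume of the unit ball in $\mathbb R^m$. Constants $c,C>0$ do not depend on $n$.

### 2.1 Continuum Learning Setting

Let $(\lambda_i,\psi_i)$ be the eigenpairs of $-\Delta_{\mathcal M}$. Fix $\alpha>0$ and $s>m$. The prior $\pi$ is the law of
$$u=\sum_{i\ge1}(\alpha+\lambda_i)^{-s/4}\xi_i\psi_i,\qquad \xi_i\ \text{i.i.d. } N(0,1).$$
The series converges in $C(\mathcal M)$.

Let $\mathcal G=\mathcal O\circ e^{t_0\Delta_{\mathcal M}}$, with $t_0\ge0$. The map $\mathcal O$ returns either the values at $x_1,\dots,x_p$, or the averages over balls of a fixed radius around these points. The number $p$ is fixed. The noise model $\phi^y:\mathbb R^p\to\mathbb R$ is continuous and bounded below, which covers the Gaussian and probit cases. The posterior is
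$$\mu(du)\propto e^{-\phi^y(\mathcal Gu)}\pi(du).$$

### 2.2 Discrete Learning Setting

#### 2.2.1 Geometric Graph and Graph Laplacian

Write $\varepsilon=\varepsilon_n$, and let $d:=n\alpha_m\varepsilon^m$ be the nominal number of neighbors. For $x,y\in\mathcal M_n$ set
$$A(x,y):=d^{-1}\mathbf 1\{|x-y|\le\varepsilon\},\qquad D(x):=\sum_yA(x,y),\qquad L:=D-A.$$
The graph Laplacian is $\Delta_n:=2(m+2)\varepsilon^{-2}L$.

The eigenvalues of $L$ are $\ell_1\le\dots\le\ell_n$, and those of $\Delta_n$ are $\lambda_i^n$. The $L^2(\gamma_n)$-orthonormal eigenvectors $\psi_i^n$ are chosen without reference to the ordering of the sample.

**Assumption 1.** With $p_2=3/4$ and $p_m=1/m$ for $m\ge3$,
$$(\log n)^{p_m}n^{-1/m}\ll\varepsilon\le Cn^{-1/(m+4)}.$$

The lower bound is that of GKSS. The upper bound says that the $O(\varepsilon^2)$ effect of curvature on the degrees is at most of the order $d^{-1/2}$ of the sampling noise. The assumption is in force throughout. It implies $d\gg\log n$ and $\log(1/\varepsilon)\asymp\log n$.

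#### 2.2.2 Graph Prior and Posterior

For a deterministic sequence $k_n\le n$ with $k_n\to\infty$, the graph prior $\pi_n$ is the law of
$$u_n=\sum_{i\le k_n}(\alpha+\lambda_i^n)^{-s/4}\xi_i\psi_i^n.$$
Define $\mathcal G_n$ like $\mathcal G$, using $e^{-t_0\Delta_n}$ and $\gamma_n$. The graph posterior is
$$\mu_n(du)\propto e^{-\phi^y(\mathcal G_nu)}\pi_n(du).$$

**Definition.** Let $r\in\{0,2,\infty\}$. The graph posteriors are *$L^r$-consistent* if, given the cloud, $U_n\sim\mu_n$ and $U\sim\mu$ can be coupled so that $\|U_n-U\|_r\to0$ in probability.

The case $r=0$ is consistency in measure. The case $r=\infty$ implies uniform convergence of the nearest-neighbor interpolants that GKSS study in $L^2(\gamma)$.

## 3 Main Results

### 3.1 The Flat Part of the Spectrum

Define the constants
$$q:=\frac{2m}{m+1},\qquad b_m:=\frac{2^{(m+1)/2}\,\Gamma(\frac m2+1)}{\sqrt\pi},\qquad c_m:=\frac{\alpha_mb_m^q}{(2\pi)^{m+1}}\int_{-\pi/2}^{\pi/2}\cos^q\theta\,d\theta .$$
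Let $W(\tau):=c_m\varepsilon^{-m}\tau^{-q}$, and set
$$\tau_*:=\sqrt{\frac{2m\log(1/\varepsilon)}{d}},\qquad k_*:=W(\tau_*)=c_m\left(\frac{\alpha_m\,n}{2m\,\varepsilon\log(1/\varepsilon)}\right)^{m/(m+1)}.$$
Assumption 1 gives
$$\varepsilon^2\le Cd^{-1/2}\ll\tau_*\ll1,\qquad \frac n{k_*}\asymp d^{\frac1{m+1}}(\log n)^{\frac m{m+1}},\qquad \varepsilon^{-m}\ll k_*\ll\frac n{\log n}.\tag{2}$$

**Theorem 1 (Weyl law and condensation).** *Fix $\delta\in(0,1)$. On events of probability tending to one, the following hold.*

*(i) For every sequence $\tau$ with $0.9\,\tau_*\le\tau\ll1$,*
$$\#\{i:\ell_i\le1-\tau\}=(1+o(1))\,W(\tau).$$
*The number of eigenvalues of $L$ below the minimum degree $\min_xD(x)$ is $(1+o(1))k_*$.*

*(ii) For all $k\le(1-\delta)k_*$,*
$$\max_xe_k(x)\le C_\delta\,k.$$

*(iii) For all $k\ge(1+\delta)k_*$, at least $n^{c_\delta}$ vertices satisfy*
$$e_k(x)\ge n-C_\delta k_*=(1-o(1))\,n.$$

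*(iv) For all $k$, and all $x$ with $D(x)\ne\ell_k$,*
$$\Big|e_k(x)-n\,\mathbf 1\{D(x)<\ell_k\}\Big|\le Ck_*\Big(1+\frac{\tau_*^2}{(D(x)-\ell_k)^2}\Big).$$

The proof is in Appendix C. Since $k\le\max_xe_k(x)\le n$ always holds, this maximum jumps at $k_*$ from its smallest possible order to asymptotically its largest possible value. Part (iv) explains the jump: as $k$ grows, the span absorbs single vertices, approximately in increasing order of degree.

**Remark.** Part (i) gives the shape of the plateau observed by GKSS. For $\varepsilon^{-m}\ll k\le k_*$,
$$\lambda_k^n=\frac{2(m+2)}{\varepsilon^2}\left[1-(1+o(1))\Big(\frac{c_m}{k\varepsilon^m}\Big)^{\frac{m+1}{2m}}\right].$$

### 3.2 Truncation Thresholds

**Theorem 2.** *Let $s>m$ and $\delta\in(0,1)$.*

*(a) If $k_n\le(1-\delta)k_*$, then $L^\infty$-consistency holds if and only if $k_n\varepsilon^s\log n\to0$.*

*(b) If $k_n\ge(1+\delta)k_*$, then $L^\infty$-consistency holds if and only if $n\varepsilon^s\log n\to0$. Moreover, with probability tending to one, a posterior draw satisfies*
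$$\|U_n\|_\infty\ge c_\delta\sqrt{n\varepsilon^s\log n}.$$

*(c) $L^2$-consistency holds if and only if $k_n\varepsilon^s\to0$.*

*(d) Suppose that*
$$k_*\log n\ll\varepsilon^{-s}\ll n.\tag{3}$$
*Then $L^0$-consistency holds if and only if $k_n/n\to0$.*

The proof is in Appendix D. The condition in (b) does not involve $k_n$, so it is the same as for the untruncated prior. Under (3), uniform consistency holds up to $(1-\delta)k_*$, while posterior draws blow up from $(1+\delta)k_*$ on. Part (c) needs only the order of magnitude of the high eigenvalues, and is included for comparison.

**Remark.** The negative statements use only that the likelihood depends on $p$ linear functionals. They therefore hold for every noise model and all linear forward and observation maps.

**Remark.** Our limits are in probability, whereas GKSS prove almost sure convergence and allow any larger $\varepsilon\to0$. The value of $k_*$ is specific to their model: uniform sampling, the indicator kernel and the unnormalized Laplacian. We do not treat uniform consistency in the window $k_n/k_*\to1$.

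## 4 An Example on the Sphere

Take the two-dimensional sphere and $s=5$, as in the experiments of GKSS, and let $\varepsilon=n^{-1/6}$. Then (3) holds, and the admissible truncation levels are as follows.

| Statement | Range of $k_n$ | Sharp |
|---|---|---|
| Condition (1) | $k_n\ll n^{1/3}$ | no |
| Uniform consistency | $k_n\le(1-\delta)k_*$, with $k_*\asymp n^{7/9}(\log n)^{-2/3}$ | yes, including the constant |
| $L^2$-consistency | $k_n\ll n^{5/6}$ | yes |
| Consistency in measure | $k_n\ll n$ | yes |

With $k_n=n^{4/5}$, for instance, the posterior is $L^2$-consistent, yet its draws have spikes of height at least of order $n^{1/12}$.

The thresholds separate in every dimension $m\ge2$. If $\varepsilon=n^{-b}$ with $\frac1{m+4}\le b<\frac1m$, then (3) holds for all $s$ in the nonempty interval $\big(\frac{m(1+b)}{b(m+1)},\frac1b\big)$.

## References

K. Adhikari, R. J. Adler, O. Bobrowski, R. Rosenthal (2022). On the spectrum of dense random geometric graphs. *Ann. Appl. Probab.* 32.

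S. Armstrong, R. Venkatraman (2023). Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. arXiv:2312.08149.

M. Sh. Birman, M. Z. Solomyak (1977). Estimates of singular numbers of integral operators. *Russian Math. Surveys* 32.

C. Bordenave (2008). Eigenvalues of Euclidean random matrices. *Random Structures Algorithms* 33.

O. Bousquet (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.

D. Burago, S. Ivanov, Y. Kurylev (2014). A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory* 4.

J. Calder, N. García Trillos, M. Lewicka (2022). Lipschitz regularity of graph Laplacians on random data clouds. *SIAM J. Math. Anal.* 54.

M. Dunlop, D. Slepčev, A. Stuart, M. Thorpe (2020). Large data and zero noise limits of graph-based semi-supervised learning algorithms. *Appl. Comput. Harmon. Anal.* 49.

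N. García Trillos, M. Gerlach, M. Hein, D. Slepčev (2020). Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.* 20.

[GKSS] N. García Trillos, Z. Kaplan, T. Samakhoana, D. Sanz-Alonso (2020). On the consistency of graph-based Bayesian semi-supervised learning and the scalability of sampling algorithms. *J. Mach. Learn. Res.*; arXiv:1710.07702.

N. García Trillos, D. Sanz-Alonso (2018). Continuum limits of posteriors in graph Bayesian inverse problems. *SIAM J. Math. Anal.* 50.

A. Green, S. Balakrishnan, R. Tibshirani (2021). Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs. arXiv:2111.07394.

A. Nyberg, T. Gross, K. Bassler (2015). Mesoscopic structures and the Laplacian spectra of random geometric graphs. *J. Complex Networks* 3.

P. Rosa, J. Rousseau (2024). Nonparametric regression on random geometric graphs sampled from submanifolds. arXiv:2405.20909.

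D. Sanz-Alonso, R. Yang (2022a). The SPDE approach to Matérn fields: graph representations. *Statist. Sci.* 37.

D. Sanz-Alonso, R. Yang (2022b). Unlabeled data help in graph-based semi-supervised learning: a Bayesian nonparametrics perspective. *J. Mach. Learn. Res.* 23.

L. Schaefer, B. Drossel (2026). The different localisation properties of the eigenmodes of the Laplacian and adjacency matrix of 2D random geometric graphs. arXiv:2603.29611.

A. van der Vaart, J. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer.

U. von Luxburg, M. Belkin, O. Bousquet (2008). Consistency of spectral clustering. *Ann. Statist.* 36.

H. Widom (1963). Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.* 109.

## Appendix A. Volumes and Degrees

A *$\rho$-partition* is the Voronoi partition of a maximal $\rho/2$-separated subset of $\mathcal M$. It has $O(\rho^{-m})$ cells. Each cell has diameter at most $\rho$ and contains a ball in $\mathcal M$ of radius $\rho/5$.

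By (2), we can fix $h_0$ with
$$(\log n/n)^{1/m}\ll h_0\ll\varepsilon\tau_*^{2/(m+1)},$$
together with an $h_0$-partition. Let $S_a:=\{x\in\mathcal M_n:D(x)\le1-a\tau_*\}$.

**Lemma 3.** *There are events $E_n$ with $\mathbb P(E_n)\to1$ on which the following hold, with deterministic $o(1)$ terms.*

*(a) $\gamma_n(Q)=(1+o(1))\gamma(Q)$, uniformly over the cells $Q$ of the $h_0$-partition.*

*(b) $\|D-1\|_\infty\le(1+o(1))\tau_*$ and $\|D-1\|_1=o(\tau_*)$.*

*(c) For each fixed $a\in(0,1)$, $\ \varepsilon^{-m(1-a^2)+o(1)}\le|S_a|\le n\varepsilon^{ma^2+o(1)}$.*

*(d) For each fixed $M$ and large $n$, $\ \gamma_n\{D\le1-Md^{-1/2}\}\ge c_M>0$.*

**Proof.** By monotonicity and a diagonal argument, it is enough to treat one $a$ and one $M$ at a time. Part (a) follows from Chernoff's bound, since $nh_0^m\gg\log n$.

We have $\gamma(B(x,\varepsilon))=\alpha_m\varepsilon^m(1+O(\varepsilon^2))$. Given $x_1$, the variable $dD(x_1)-1$ is therefore binomial with mean $d+O(\sqrt d)$. Hence
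$$\mathbb E(D(x_1)-1)^2\le C/d,\tag{4}$$
which gives the second claim in (b).

For the first claim, fix $z\in\mathcal M$ and let
$$Z:=\sup_{x\in\mathcal M\cap B(z,\varepsilon)}n\,\big|(\gamma_n-\gamma)(B(x,\varepsilon))\big|.$$
Euclidean balls form a VC class, and the balls here lie in $B(z,2\varepsilon)$. The maximal inequality for VC classes with an envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives $\mathbb EZ\le C\sqrt{n\gamma(B(z,2\varepsilon))}\le C\sqrt d$. The inequality of Bousquet (2002) states that
$$\mathbb P\Big(Z\ge\mathbb EZ+\sqrt{2t(v+2\mathbb EZ)}+t/3\Big)\le e^{-t},$$
where $v=(1+o(1))d$ bounds the variance of each count. Take $t=m\log(1/\varepsilon)+\log\log n\ll d$. A union bound over $O(\varepsilon^{-m})$ centers $z$ completes (b).

Since $d^{-1/2}\ll\tau_*\ll1$, the moderate deviation estimate for binomial variables gives, uniformly in $x_1$,
$$\mathbb P(x_1\in S_a\mid x_1)=e^{-(1+o(1))a^2\tau_*^2d/2}=\varepsilon^{ma^2+o(1)}.$$
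Markov's inequality gives the upper bound in (c).

For the lower bound, reveal the first $n_0=\lfloor\varepsilon^{-m}/\log n\rfloor$ points. With probability tending to one, at least half of them have no other revealed point within distance $2\varepsilon$. Their $\varepsilon$-balls are disjoint, so the remaining points fall into them multinomially. The events that these centers belong to $S_a$ are thus pairwise negatively correlated. Each has probability $\varepsilon^{ma^2+o(1)}$, and Chebyshev's inequality finishes (c).

For (d), the central limit theorem bounds the expected fraction below by a positive constant. The variance of the fraction tends to zero, because two points at distance more than $2\varepsilon$ have asymptotically independent standardized degrees. ∎

From now on we work on $E_n$, with $n$ large. Polar coordinates give
$$\gamma\{y:\big||x-y|-\varepsilon\big|\le h\}\le C\varepsilon^{m-1}h\qquad(0<h\le2\varepsilon).$$
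Lemma 3(a) then implies, for all $x\in\mathcal M$, $2h_0\le\rho\le1$ and $h_0\le h\le\varepsilon$,
$$\gamma_n(B(x,\rho))\asymp\rho^m,\qquad\gamma_n\{y:\big||x-y|-\varepsilon\big|\le h\}\le C\varepsilon^{m-1}h.\tag{5}$$

## Appendix B. Low Modes

This appendix applies the classical methods of Nash and Stampacchia. We also use the following form of spectral convergence (García Trillos, Gerlach, Hein and Slepčev, 2020). One can choose the orthonormal eigenbasis $\{\psi_i\}$, depending on the cloud, so that for each fixed $i$
$$\lambda_i^n\to\lambda_i\quad\text{and}\quad\|\psi_i^n-\psi_i\|_2\to0\quad\text{in probability.}\tag{6}$$

**Lemma 4.**

*(a) $1+\lambda_i^n\asymp\min(i^{2/m},\varepsilon^{-2})$ for $1\le i\le n$.*

*(b) $\max_xe_k(x)\le Ck$ for $k\le c\varepsilon^{-m}$.*

*(c) $\|e^{-t\Delta_n}v\|_\infty\le Ct^{-m/(2\kappa)}\|v\|_\kappa$ for $\kappa\ge2$ and $\varepsilon^2\log n\le t\le1$.*

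*(d) For each fixed $i$, $\|\psi_i^n-\psi_i\|_\infty\to0$ in probability.*

**Proof.** **Step 1: A Poincaré inequality.** Let
$$\mathcal E(v):=\langle v,\Delta_nv\rangle=\frac{m+2}{\alpha_m\varepsilon^{m+2}}\iint_{|x-y|\le\varepsilon}(v(x)-v(y))^2\,d\gamma_n\,d\gamma_n.$$
For $z\in\mathcal M$, let $\tilde v(z)$ be the $\gamma_n$-average of $v$ with weights $(1-2|z-\cdot|/\varepsilon)_+$. By (5) and Jensen's inequality,
$$\varepsilon^2|\nabla\tilde v(z)|^2\le\frac C{\varepsilon^m}\int_{B(z,\varepsilon/2)}(v-\tilde v(z))^2d\gamma_n\le\frac C{\varepsilon^{2m}}\iint_{B(z,\varepsilon/2)^2}(v(x)-v(y))^2d\gamma_nd\gamma_n.$$
The $\gamma$-integral of the right side is at most $C\varepsilon^2\mathcal E(v)$.

For $\varepsilon\le\rho\le1$, let $\Pi_\rho$ be $\gamma_n$-averaging over the cells of a $\rho$-partition. The $\varepsilon$-neighborhood of each cell $Q$ lies in a geodesic ball $B_Q$ of radius $C\rho$, and these balls have bounded overlap. Let $c_Q$ be the mean of $\tilde v$ on $B_Q$. For $y\in Q$, average the inequality
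$$(v(y)-c_Q)^2\le2(v(y)-\tilde v(z))^2+2(\tilde v(z)-c_Q)^2$$
over $z\in\mathcal M\cap B(y,\varepsilon/2)$. Integrating in $y$ and applying the Poincaré inequality on each $B_Q$ gives
$$\|v-\Pi_\rho v\|_2^2\le C\rho^2\mathcal E(v),\qquad\text{hence}\qquad\|v\|_2^2\le C\rho^2\mathcal E(v)+C\rho^{-m}\|v\|_1^2.\tag{7}$$

**Step 2: Eigenvalues.** Since $\Pi_\rho$ has rank $O(\rho^{-m})$, the min–max principle and (7) give the lower bound in (a). For the upper bound, note first that $\|L\|\le2\max D\le3$. When $i\le c\varepsilon^{-m}$, test with $i$ well-separated tent functions of width of order $i^{-1/m}$.

**Step 3: Heat flow.** Fix $x$. Let $g=nA(x,\cdot)$ and $z(t)=\|e^{-t\Delta_n}g\|_2^2$. The semigroup is Markov, so $\|e^{-t\Delta_n}g\|_1\le2$. Also $z(t)\le z(0)\le C\varepsilon^{-m}$.

Apply (7) with $\rho=(C'/z)^{1/m}$ and $C'$ large. This gives $z'\le-cz^{1+2/m}$ whenever $z\ge C'$, so $z(t)\le Ct^{-m/2}$ for $t\le1$. Since $\langle g,\psi_i^n\rangle=(D(x)-\ell_i)\psi_i^n(x)$, we obtain
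$$\sum_{i:\,\ell_i\le1/2}e^{-2t\lambda_i^n}\psi_i^n(x)^2\le Ct^{-m/2}.$$
Taking $t=k^{-2/m}$ proves (b).

For $t\ge\varepsilon^2\log n$, the remaining modes contribute at most $ne^{-2(m+2)t/\varepsilon^2}\le1$. This proves (c) for $\kappa=2$. Interpolation with the $L^\infty$ contraction gives the general case.

**Step 4: Uniform convergence.** Let $w=\pm(\psi_i^n-\psi_i)$, which is bounded by (b). For $a>0$ put $w_a=(w-a)_+$ and $\sigma(a)=\gamma_n\{w>a\}$. The function $\psi_i$ is Lipschitz, and only edges meeting $\{w>a\}$ contribute to $\mathcal E(\psi_i,w_a)$. Therefore
$$\mathcal E(w_a)\le\mathcal E(w,w_a)\le\lambda_i^n|\langle\psi_i^n,w_a\rangle|+|\mathcal E(\psi_i,w_a)|\le C\sigma(a)+C\sqrt{\sigma(a)\mathcal E(w_a)}.$$
Thus $\mathcal E(w_a)\le C\sigma(a)$.

We also have $\|w_a\|_1^2\le\sigma(a)\|w_a\|_2^2$. If $\sigma(a)$ is small and $b>a$, then (7) with $\rho=\max(\varepsilon,C'\sigma(a)^{1/m})$ gives
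$$(b-a)^2\sigma(b)\le\|w_a\|_2^2\le C\big(\sigma(a)^{2/m}+\varepsilon^2\big)\sigma(a).$$
Raising the level by $C(\sigma^{1/m}+\varepsilon)$ therefore halves $\sigma$. After $O(\log n)$ halvings $\sigma$ vanishes, so
$$\max w\le a+C\sigma(a)^{1/m}+C\varepsilon\log n.$$
By (6), $\sigma(a)\to0$ for each $a>0$. This proves (d). ∎

## Appendix C. Proof of Theorem 1

### C.1 The Spectral Measure at a Vertex

In this subsection $|\cdot|$ also denotes the Euclidean norm on $\mathbb R^{\mathcal M_n}$, and $\mathbf 1_x$ is a coordinate vector. For a symmetric matrix $H$, let $\nu_x^H$ be its spectral measure at $\mathbf 1_x$. In particular, $n\nu_x^L$ puts mass $\psi_i^n(x)^2$ at $\ell_i$.

**Lemma 5.** *Let $H=V-A$, where $V$ is diagonal and $\|V-1\|_\infty\le2\tau_*$. Let $0<\tau\le1$ and $\bar\tau=\max(\tau,\tau_*)$. Then, for every vertex $x$,*
$$n\,\nu_x^H\{\ell:|\ell-V(x)|\ge\tau\}\le C(\bar\tau/\tau)^2\,W(\bar\tau).$$

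**Proof.** Let $h=\varepsilon\bar\tau^{2/(m+1)}$, so that $W(\bar\tau)=c_mh^{-m}$. Let $g$ be the average of $\mathbf 1_y$ over the vertices $y\in B(x,h)$. By (5), $|g|^2\le C/(nh^m)$.

For such $y$, the neighborhoods of $x$ and $y$ differ only inside the shell in (5). Hence
$$|A(\mathbf 1_x-\mathbf 1_y)|^2\le\frac{Cn\varepsilon^{m-1}h}{d^2}\le\frac{C\bar\tau^2}{nh^m}.$$
It follows that the vector
$$(H-V(x))(\mathbf 1_x-g)=-(V-V(x))g-A(\mathbf 1_x-g)$$
has norm at most $C\bar\tau(nh^m)^{-1/2}$. If $P$ is the spectral projection of $H$ onto $\{|\ell-V(x)|\ge\tau\}$, then
$$|P\mathbf 1_x|\le|g|+\tau^{-1}\big|(H-V(x))(\mathbf 1_x-g)\big|\le C(\bar\tau/\tau)(nh^m)^{-1/2}.$$
Squaring proves the lemma. ∎

### C.2 A Weyl Law for the Adjacency Matrix

For a compact operator $X$, let $N(\tau,X)$ count its singular values above $\tau$. If $X$ is self-adjoint, let $N_+(\tau,X)$ count its eigenvalues above $\tau$. We use the standard inequalities
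$$N_+(\tau+\tau',X+Y)\le N_+(\tau,X)+N(\tau',Y),\qquad N(\tau,Y)\le\operatorname{rank}F+\tau^{-2}\|Y-F\|_{HS}^2.\tag{8}$$
The first also holds with $N$ in place of $N_+$.

**Proposition 6.** *If $\tau_*/2\le\tau\ll1$, then $N_+(\tau,A)=(1+o(1))W(\tau)$.*

**Proof.** Put $W=W(\tau)$ and $h=\varepsilon\tau^{2/(m+1)}$. By (2), $h_0+\varepsilon^3\ll h\ll\varepsilon$. Let
$$K(x,y)=(\alpha_m\varepsilon^m)^{-1}\mathbf 1\{|x-y|\le\varepsilon\}.$$
Then $A$ is the integral operator with kernel $K$ on $L^2(\gamma_n)$. Let $T$ be the operator with the same kernel on $L^2(\gamma)$.

Suppose $K$ is changed by $O(\varepsilon^{-m})$ on the set $\{||x-y|-\varepsilon|\le\rho\}$. By the shell bounds, the squared Hilbert–Schmidt norm of the change is at most
$$C\varepsilon^{-m-1}\rho\le C\tau^2W\rho/h.\tag{9}$$
This holds for $T$, and also for $A$ if $\rho\ge h_0$.

**Step 1: From the cloud to the manifold.** Choose a point $z_Q$ in each cell of the $h_0$-partition, and replace $K$ on $Q\times Q'$ by $\bar K_{QQ'}=K(z_Q,z_{Q'})$. By (9), this changes both $A$ and $T$ by $o(\tau^2W)$ in squared Hilbert–Schmidt norm.

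The nonzero spectra of the two new operators are those of $\Lambda^{1/2}\bar K\Lambda^{1/2}$, with $\Lambda=\operatorname{diag}(\gamma_n(Q))$ and $\Lambda=\operatorname{diag}(\gamma(Q))$ respectively. By Lemma 3(a) and the min–max principle, their ordered positive eigenvalues agree up to a factor $1+o(1)$.

**Step 2: From the manifold to flat tori.** Fix a large $R$ and a small $\eta>0$. A *normal cube* is the image under an exponential map $\exp_z$ of a centered cube of side $R\varepsilon$.

There are $I=(1+o(1))(R\varepsilon)^{-m}$ disjoint normal cubes. To see this, cover all but $\eta'$ of the volume by finitely many disjoint coordinate patches in which the metric is within $\eta'$ of the Euclidean one. For small $\varepsilon$, each cell of a grid of mesh $(1+C\eta')R\varepsilon$ inside a patch contains a normal cube. Now let $\eta'\to0$ slowly.

Let $G$ be the union of the concentric cubes of side $(R-4)\varepsilon$, and let $G^c=\mathcal M\setminus G$. The $h$-neighborhood of $G^c$ has volume at most $C/R$. In the kernel of $\mathbf 1_{G^c}T$, freeze the first argument of $K$ on the cells of an $h$-partition. The resulting operator has rank at most $CW/R$. The squared Hilbert–Schmidt error is at most $C\tau^2W/R$. Since
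$$T-\mathbf 1_GT\mathbf 1_G=\mathbf 1_{G^c}T+\mathbf 1_GT\mathbf 1_{G^c},$$
the inequalities (8) give
$$N(\eta\tau,\,T-\mathbf 1_GT\mathbf 1_G)\le C\eta^{-2}R^{-1}W,\tag{10}$$
with $C$ independent of $R$ and $\eta$.

Let $T^\flat$ be the direct sum of $I$ copies of the $\varepsilon$-ball averaging operator on the torus $\mathbb R^m/(R\varepsilon\mathbb Z)^m$. The same argument gives (10) for $T^\flat$ and its compression to the inner cubes.

Both compressions are direct sums over the inner cubes. In normal coordinates, the volume density is $1+O_R(\varepsilon^2)$, and
$$|\exp_zv-\exp_zw|=|v-w|+O_R(\varepsilon^3).$$
After the natural unitary identification, the two compressions therefore differ by $O_R(\varepsilon^{2-m})$ in squared Hilbert–Schmidt norm. This is $o(\tau^2W)$, because $\varepsilon^3\ll h$.

**Step 3: The flat count.** The eigenvalues on one torus are indexed by $\xi\in(2\pi/R)\mathbb Z^m$. For $\xi\neq0$ they equal
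$$\Gamma(\tfrac m2+1)\Big(\frac2{|\xi|}\Big)^{m/2}J_{m/2}(|\xi|)=b_m|\xi|^{-\frac{m+1}2}\Big[\cos\big(|\xi|-\tfrac{(m+1)\pi}4\big)+O(|\xi|^{-1})\Big].$$
For a continuous $2\pi$-periodic function $f$, integration in polar coordinates shows that, as $\tau\to0$,
$$\operatorname{vol}\big\{\xi:b_m|\xi|^{-\frac{m+1}2}f(|\xi|)>\tau\big\}=\alpha_m\Big(\frac{b_m}\tau\Big)^q\Big(\frac1{2\pi}\int_0^{2\pi}f_+^q+o(1)\Big).$$
Moving $\xi$ within a lattice cell changes the cosine by $O(1/R)$. Up to $O_R(1)$ points, the lattice count thus lies between $(R/2\pi)^m$ times the volumes corresponding to $f=\cos(\cdot-\frac{(m+1)\pi}4)\pm C/R$. Multiplying by $I$ gives
$$N_+(\tau,T^\flat)=(1+O(1/R)+o(1))\,W.$$

**Step 4: Conclusion.** Steps 1–3, (8) and the homogeneity of $W(\cdot)$ give
$$\limsup_n\big|N_+(\tau,A)/W-1\big|\le C\eta+C\eta^{-2}R^{-1}.$$
Let $R\to\infty$, and then $\eta\to0$. ∎

### C.3 Completion of the Proof

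**Step 1: Part (i).** The fluctuations of $D$ can be as large as $\tau$, so they cannot be discarded in operator norm. We remove the deepest ones by a rank bound and the rest by Lemma 5.

Let $V=\max(D,1-0.95\tau)$. If $\tau\ge2\tau_*$, then $V=D$. Otherwise $V-D$ is supported on $S_{5/6}$. By Lemma 3(c), (2) and $d\le C\varepsilon^{-4}$,
$$\frac{|S_{5/6}|}{k_*}\le\varepsilon^{\frac{25m}{36}-\frac4{m+1}+o(1)}\to0,$$
where we used $m\ge2$. In both cases, $L-(V-A)$ has rank $o(W(\tau))$.

For $\theta\in[0,1]$, let $V_\theta=1+\theta(V-1)$ and $H_\theta=V_\theta-A$. Fix $\eta\in(0,0.01)$. Let $f$ be a smooth nonincreasing function that equals $1$ below $1-(1+\eta)\tau$ and $0$ above $1-(1-\eta)\tau$, with $|f'|\le2/(\eta\tau)$.

The support of $f'$ is at distance at least $0.04\tau$ from every $V_\theta(x)$. Since $|V-1|\le|D-1|$, Lemmas 5 and 3(b) give
$$\Big|\frac{d}{d\theta}\operatorname{Tr}f(H_\theta)\Big|=\Big|\sum_x(V(x)-1)\int f'\,d\nu_x^{H_\theta}\Big|\le\frac{C\,W(\tau)}{\eta\tau}\,\|D-1\|_1=o(W(\tau)).$$
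As $H_0=1-A$, Proposition 6 yields
$$\operatorname{Tr}f(V-A)=(1+O(\eta)+o(1))\,W(\tau).$$
We may choose $f$ above or below the indicator of $(-\infty,1-\tau]$. Letting $\eta\to0$ proves the Weyl law.

Lemma 3(b,c) gives $\min D=1-(1+o(1))\tau_*$, and the second claim in (i) follows.

**Step 2: Part (ii).** Part (i) holds along every admissible sequence of values of $\tau$ and of clouds in $E_n$. Hence there is $\tau_1>0$ such that, for large $n$,
$$\#\{i:\ell_i\le1-\tau\}\ge(1-\delta/2)W(\tau)\qquad\text{for all }\tau\in[\tau_*,\tau_1].$$
Suppose $W(\tau_1)\le k\le(1-\delta)k_*$, and define $\tau$ by $(1-\delta/2)W(\tau)=k$. Then $\ell_k\le1-\tau$ and $\tau\ge(1+c_\delta)\tau_*$.

By Lemma 3(b), $D(x)-\ell_k\ge c_\delta'\tau$ for all $x$. Lemma 5 gives $e_k(x)\le C_\delta W(\tau)\le 2C_\delta k$.

The range $k\le c\varepsilon^{-m}$ is Lemma 4(b). The range in between follows from the monotonicity of $e_k$ in $k$, since $W(\tau_1)\asymp\varepsilon^{-m}$.

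**Step 3: Part (iv).** If $D(x)>\ell_k$, all modes $i\le k$ satisfy $|\ell_i-D(x)|\ge|\ell_k-D(x)|$. If $D(x)<\ell_k$, the same is true of all modes $i>k$, whose total weight at $x$ is $n-e_k(x)$. In either case, apply Lemma 5 with $V=D$ and $\tau=\min(\tau_*,|D(x)-\ell_k|)$.

**Step 4: Part (iii).** Choose $a\in(0.9,1)$ with $a^{-q}<1+\delta$, and let $a'=(1+a)/2$. For $k\ge(1+\delta)k_*$, part (i) gives $\ell_k>1-a\tau_*$. Every $x\in S_{a'}$ then satisfies $\ell_k-D(x)\ge(a'-a)\tau_*$. By (iv), $e_k(x)\ge n-C_\delta k_*$ at these vertices. Lemma 3(c) gives $|S_{a'}|\ge n^{c_\delta}$. ∎

## Appendix D. Proof of Theorem 2

Write $k=k_n$ and $w_i=(\alpha+\lambda_i^n)^{-s/2}$. By Lemma 4(a),
$$w_i\asymp i^{-s/m}+\varepsilon^s.\tag{11}$$

### D.1 Sufficiency

Let $u_n^{>J}$ be the part of the prior series with $i>J$, and let $v_J(x)$ be its variance at $x$ given the cloud. Summing over dyadic blocks up to $\varepsilon^{-m}$ and using Theorem 1(ii),
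$$v_J(x)\le CJ^{1-s/m}+C\varepsilon^se_k(x).\tag{12}$$
Steps 1–3 show that, under the condition stated for $r$ in Theorem 2,
$$\lim_{J\to\infty}\limsup_{n\to\infty}\mathbb P\big(\|u_n^{>J}\|_r+v_J(x_1)>\eta\big)=0\qquad\text{for all }\eta>0.\tag{13}$$

**Step 1: The case $r=2$.** By (12), $\int v_J\,d\gamma_n\le CJ^{1-s/m}+Ck\varepsilon^s$. Markov's inequality and the exchangeability of the sample give (13).

**Step 2: The case $r=\infty$.** In both (a) and (b) we have $\varepsilon^s\log n\,\max_xe_k(x)\to0$. Let $J_n=\lfloor\varepsilon^{-m/2}\rfloor$. Given the cloud, the Gaussian maximal inequality and (12) yield
$$\mathbb E\|u_n^{>J_n}\|_\infty^2\le C\log n\,\max_xv_{J_n}(x)\to0.$$

Now let $b$ be the part of the series with $j<i\le\min(2j,J_n,k)$, and put $t=j^{-2/m}\ge\varepsilon$. By Lemma 4(a,b), the Gaussian field $e^{t\Delta_n}b$ has pointwise variance at most $Cj^{1-s/m}$. Lemma 4(c) gives
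$$\mathbb E\|b\|_\infty\le Cj^{1/\kappa}\,\mathbb E\|e^{t\Delta_n}b\|_\kappa\le C_\kappa\,j^{\frac1\kappa-\frac{s-m}{2m}}.$$
For large $\kappa$ the exponent is negative. Summing over $j=J,2J,4J,\dots$ proves (13).

**Step 3: The case $r=0$.** Let $k=o(n)$ and fix $M$. Suppose that $\ell_k\ge1-Md^{-1/2}$. By Theorem 1(iv) and (2), every vertex with $D(x)\le1-(M+1)d^{-1/2}$ satisfies
$$e_k(x)\ge n-Ck_*\log n\ge n/2.$$
Lemma 3(d) then gives $k=\int e_k\,d\gamma_n\ge c_{M+1}n/2$, which is false for large $n$. Thus $\sqrt d\,(1-\ell_k)\to\infty$.

By (4), $D(x_1)-\ell_k\ge d^{-1/2}$ with probability tending to one. On that event, Theorem 1(iv) and (3) give
$$\varepsilon^se_k(x_1)\le C\varepsilon^sk_*\log n\to0.$$
By exchangeability, $\mathbb E\|u_n^{>J}\|_0\le\mathbb E\min(1,v_J(x_1)^{1/2})$. Together with (12), this proves (13).

**Step 4: From priors to posteriors.** Couple $u_n$ and $u$ by using the same $\xi_i$ and the basis in (6). For fixed $J$, the difference of their first $J$ terms tends to zero uniformly, by Lemma 4(d). The difference of the corresponding observations also tends to zero; for ball averages, use the law of large numbers.

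Each coordinate of $\mathcal G_nu_n^{>J}$ has variance at most $v_J(x_j)$ for pointwise observations, and at most $Cw_{J+1}$ for averages. The continuum tail tends to zero in $C(\mathcal M)$. Here we take $J$ at the end of an eigenspace, so that the law of this tail does not depend on the basis. With (13), we obtain
$$\|u_n-u\|_r+|\mathcal G_nu_n-\mathcal Gu|\to0\quad\text{in probability.}$$

The weights $e^{-\phi^y(\mathcal G_nu_n)}$ and $e^{-\phi^y(\mathcal Gu)}$ are bounded, so their difference tends to zero in $L^1$. The normalizing constant of $\mu$ is positive and does not depend on $n$.

Given the cloud, reweight the joint law of $(u_n,u)$ by each weight in turn. The total variation distance between the two resulting laws tends to zero in probability, and under both of them $\|u_n-u\|_r\to0$. The first has first marginal $\mu_n$, and the second has second marginal $\mu$. A maximal coupling of the two laws proves consistency.

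### D.2 Necessity

**Step 1: Reduction to white noise.** Let
$$F=\operatorname{span}(\psi_1^n,\dots,\psi_k^n)\cap\ker\mathcal G_n,$$
so that $\dim F\ge k-p$. Let $Z$ be a standard Gaussian vector in $F\subset L^2(\gamma_n)$.

The prior and the posterior have the same conditional law given $\mathcal G_nu_n$. It is a translate of a fixed Gaussian law on $F$. By (11), the precision form of this law is at most $C\varepsilon^{-s}\|\cdot\|_2^2$. Given the cloud, $U_n$ therefore has the law of $c\varepsilon^{s/2}Z+\zeta$, with $\zeta$ independent of $Z$. Hence
$$\sup_f\mu_n\{v:\|v-f\|_r\le\eta\}\le\sup_f\mathbb P\big(\|c\varepsilon^{s/2}Z-f\|_r\le\eta\big).\tag{14}$$

The law of $U$ is tight in $C(\mathcal M)$. With probability at least $1/2$, it therefore lies within $\eta/2$ of one of finitely many fixed functions. Consistency would thus keep the expectation of the left side of (14) bounded away from zero, for every $\eta>0$. It suffices to show that the right side tends to zero along a subsequence, for some $\eta>0$.

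**Step 2: The case $r=2$.** Suppose $k\varepsilon^s\ge c'$. By Anderson's inequality we may take $f=0$. Since $\|Z\|_2^2/k\to1$ in probability, the claim follows.

**Step 3: The case $r=\infty$.** For a subspace $F'$, let $e_{F'}(x)$ be the variance at $x$ of a standard Gaussian vector in $F'$. This quantity increases with $F'$, and $\int e_{F'}\,d\gamma_n=\dim F'$.

Let $S$ be a set of vertices, and put $\Theta=\int_Se_k\,d\gamma_n$. Conditioning $Z$ on its values at $j$ vertices leaves a translate of a standard Gaussian vector in a subspace $F_j$. This subspace has codimension at most $p+j$ in the span of the first $k$ modes. Thus $\int_Se_{F_j}\,d\gamma_n\ge\Theta-p-j$.

We can therefore choose $N=\lfloor\Theta/2\rfloor-p$ vertices successively, so that each has conditional variance at least
$$\sigma^2:=\frac{\Theta}{2\gamma_n(S)}$$
given the values at the earlier ones. If $N\to\infty$, then
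$$\sup_f\mathbb P\big(\|Z-f\|_\infty\le\sigma\sqrt{\log N}\big)\le\mathbb P\big(|\xi_1|\le\sqrt{\log N}\big)^N\to0.\tag{15}$$

For (a), suppose $k\varepsilon^s\log n\ge c'$, so that $\log k\asymp\log n$. Take $S=\mathcal M_n$. Then $\sigma^2=k/2$, and $\varepsilon^s\sigma^2\log N$ is bounded below. By (15), consistency fails.

For (b), take the set $S$ from Theorem 1(iii). Then $\Theta\ge|S|/2$, so $\sigma^2\ge n/4$ and $\log N\ge c_\delta\log n$. By (15), the right side of (14) tends to zero for $\eta=c_\delta\sqrt{n\varepsilon^s\log n}$. This proves both the necessity in (b) and the lower bound on $\|U_n\|_\infty$.

**Step 4: The case $r=0$.** Suppose $k\ge c'n$. We have $e_F\le n$ and $\int e_F\,d\gamma_n\ge c'n/2$. Hence a fraction at least $c'/4$ of the vertices satisfy $e_F(x)\ge c'n/4$.

At these vertices the variance of $c\varepsilon^{s/2}Z(x)$ tends to infinity, by (3). Thus $\mathbb P(|c\varepsilon^{s/2}Z(x)-f(x)|\le1)\to0$, uniformly in such $x$ and in $f$. By Markov's inequality, the right side of (14) tends to zero for $\eta=c'/8$. ∎
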